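# Tight Worst-Case Bounds for Misuse Detection from the Pass/Match Ratios of Maximally Specific Rules

Claude

*Autonomous unpublished manuscript*

***Abstract*— Helman and Liepins argued that statistical rules must be maximally specific if they are to agree with Bayesian analysis. We determine how far such rules can still fall short of it. Our detectors are arbitrary functions of the exact pass/match ratios of the rules that a transaction matches. They use neither match counts nor the names of values. With $L\ge2$ attributes, equal priors, and a product misuse model, let $\beta/2$ be the Bayes error and $\omega/2$ the least error of such a detector. We prove that $\beta\ge\omega^{2L-1}/6$, and that the exponent is best possible under the uniform model. We then consider binary attributes under the uniform model, with $\beta\le\varepsilon$ and $2^{1-L}\le\varepsilon\le e^{-8}$. The worst-case advantage of the best such detector over guessing is $\Theta(\log(L/\varepsilon)/L)$. If a rule's conclusion may involve two attributes, or any larger fixed number, it is $\Theta(\sqrt{\log(1/\varepsilon)/L})$.**

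***Index Terms*— Anomaly detection, audit trail analysis, isoperimetric inequalities, pseudo-likelihood, statistical rules.**

## I. Introduction

Helman and Liepins [9] showed that an optimal misuse detector ranks transactions by a likelihood ratio. They measured rule-generating systems such as Wisdom and Sense [18] against this standard. Their Theorem 4 shows that a rule which omits an attribute can move a transaction's score in the wrong direction. They concluded that rules should mention all relevant attributes and should not be nested.

This paper asks whether that result has a converse. Suppose that every rule is maximally specific, that every pass/match ratio is known exactly, and that the ratios are combined in the best possible way. How close to optimal is the resulting detector?

### A. Maximally Specific Rules: Background and Earlier Work

A maximally specific rule predicts one attribute from all the others. Scoring a record by such predictions is now a common design. It underlies cross-feature analysis in intrusion detection [10], the FRaC anomaly detector [14], and the scoring of text by masked language models [15].

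The design has theoretical support. The full collection of conditional probabilities determines a positive distribution [3]. Local proper scoring rules are built from such ratios [6], and hypothesis tests have been built from their continuous analogue [20].

It is also known that local ratios can miss the relative weights of separated components [19], and that their efficiency for parameter estimation depends on isoperimetry [13]. These results concern particular scores or estimators. We know of no earlier result that determines the worst-case detection error of the best score that can be formed from the ratios at one transaction.

### B. An Overview of the Results

We call a detector a *ratio detector* if it uses only the pass/match ratios of the maximally specific rules that a transaction matches. It ignores match counts and the names of values, but it may be tailored to the normal process. Our results are as follows.

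1) For arbitrary finite domains, any product misuse model, and equal priors, the best ratio detector has error at most a constant times the $(2L-1)$th root of the Bayes error. Under the uniform model this root cannot be improved (Theorems 1 and 2).

2) Take binary attributes, the uniform model, and Bayes error at most $\varepsilon/2$, where $2^{1-L}\le\varepsilon\le e^{-8}$. The advantage over guessing that can be guaranteed is $\Theta(\log(L/\varepsilon)/L)$ (Theorem 3). Thus the optimal detector can be almost perfect while every ratio detector is almost a coin toss.

3) In the same setting, allowing two attributes in a rule's conclusion changes the guarantee to $\Theta(\sqrt{\log(1/\varepsilon)/L})$. Any larger fixed number changes it by only a constant factor more (Theorem 4).

The hard instances in 2) and 3) have uniform marginals. They therefore apply to both misuse surrogates proposed in [9].

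Section II defines the detectors. Section III treats arbitrary domains, and Section IV treats binary attributes.

## II. Ratio Detectors and Their Errors

### A. The Model

The transaction space is a finite product $S=V_1\times\cdots\times V_L$, with $L\ge2$. The normal density $n$ is arbitrary. The misuse density is a product $m=m_1\times\cdots\times m_L$ with positive factors. Two cases are the *uniform* surrogate and the *independence* surrogate of [9]. In the latter, $m_i$ is the $i$th marginal of $n$, and values of probability zero are discarded.

We put $f=n/m$. Expectations without a subscript are taken under $m$, and logarithms are natural. We write $D(\cdot\|\cdot)$ for relative entropy and $U_T$ for the uniform distribution on a set $T$. The tuple $x_{-i}$ is $x$ without attribute $i$. The *line* through $x$ in direction $i$ is the set of transactions that agree with $x_{-i}$.

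*Definition 1:* A rule is *maximally specific* if its antecedent fixes a single value for every attribute but one, and its conclusion concerns the remaining attribute.

Any projection or value aggregation is assumed to have been done beforehand. Transaction $x$ matches the rules whose antecedents are $x_{-1},\dots,x_{-L}$. With unlimited training data, the rule with antecedent $x_{-i}$ and conclusion $a_i=v$ has pass/match ratio $n(v\mid x_{-i})$. As in [9], we set $0/0=0$. A conclusion that allows several values has the sum of their ratios.

*Definition 2:* Let $t_i(x)=n(x_i\mid x_{-i})/m_i(x_i)$. The *view* of $x$ lists, for each $i$, the number $t_i(x)$ and the distribution of $t_i(v,x_{-i})$ when $v$ is drawn from $m_i$. A *ratio detector* is any function of the view.

Under the uniform surrogate, the view gives for each attribute the multiset of ratios $n(v\mid x_{-i})$, with the ratio of the observed value marked.

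*Example 2.1:* Under the uniform surrogate, the pseudo-likelihood score $-\sum_i\log n(x_i\mid x_{-i})$ is a ratio detector. So is the additive scoring function of [9, Example 4.2], applied to the base of all maximally specific rules. □

The general scoring functions of [9] may also read match counts and the ratios of unmatched rules. Our impossibility results do not cover that larger class, and cannot. A ratio multiplied by its match count is the frequentist estimate of $n(x)$, up to scale, so that class contains the modeling approach itself.

### B. Detection Effectiveness

Let $P$ and $Q$ be the distributions of the view under $n$ and $m$. Define

$$\beta(n)=\sum_{x}\min\{n(x),m(x)\},\qquad \omega(n)=\sum_{y}\min\{P(y),Q(y)\}.$$

We call $1-\omega$ the *advantage*. It is the total variation distance between $P$ and $Q$.

The *misranking probability* of a graded detector is the probability that a misuse transaction scores below an independent normal one, with ties counted as one half. The prioritization error of [9] is an increasing affine function of it.

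*Lemma 1:* With equal priors, the least symmetric error is $\beta/2$ among all binary detectors and $\omega/2$ among binary ratio detectors. The least misranking probability of a ratio detector lies between $\omega^2/2$ and $\omega/2$.

*Proof:* The first statement is [9, Theorem 1], applied to transactions and to views. The misranking probability of a binary detector equals its symmetric error, which gives the upper bound.

For the lower bound, write the misranking probability as $\sum_{y,y'}P(y)Q(y')c(y,y')$, where $c\ge0$ and $c(y,y')+c(y',y)=1$. Replacing both $P$ and $Q$ by $\min(P,Q)$ cannot increase the sum, and leaves $\omega^2/2$. □

Under the uniform surrogate, value names do not help a binary detector that is fixed before $n$ is chosen. Rename the values of each attribute by an independent random permutation. Averaged over the renaming, the detector is a randomized ratio detector. Hence it has error at least $\omega(n)/2$ on some renaming of $n$.

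## III. Attributes with Arbitrary Domains

### A. How the Ratios Can Mislead

The constructions for single-attribute conclusions have two parts. A small set $T$ carries nearly all of the normal mass. A light background $R$ makes misuse transactions see the same ratios as transactions in $T$.

*Example 3.1:* Take 100 attributes with values modulo 5, arranged in 50 pairs. Let $Z(x)$ count the pairs that sum to zero, and let

$$T=\{Z=0\},\qquad R=\Big\{Z\ge2,\ \sum_i x_i\ne0\Big\},\qquad n=(1-10^{-6})U_T+10^{-6}U_R .$$

Adding $(c,-c)$ to a pair preserves $n$. The marginals are therefore uniform, and the two surrogates coincide. We have $\beta\le 0.8^{50}+10^{-6}<1.6\cdot10^{-5}$.

Every line through a point of $T$ contains four points of $T$ and one point of probability zero. If $Z(x)\ge3$ and $\sum_i x_i\ne0$, then $x\in R$, and every line through $x$ contains four points of $R$ and one point of probability zero. The two kinds of transaction have the same view. Since $m(Z\le2)<0.0013$, we obtain $\omega>0.798$.

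With equal priors, the optimal detector errs on fewer than 8 transactions in a million. Every binary ratio detector errs on more than 39 in a hundred. □

### B. The Exact Exponent

*Theorem 1:* For every $L\ge2$, every normal density, and every product surrogate,

$$\beta\ \ge\ \omega^{2L-1}/6 .$$

In particular, $\omega\le2\beta^{1/(2L-1)}$.

*Proof:* Put $\kappa=\log(1/\omega)$. For $x$ with $n(x)>0$ and view $y$, let

$$\nu(x)=\frac{n(x)}{\omega}\min\Big\{1,\frac{Q(y)}{P(y)}\Big\},$$

and let $\nu(x)=0$ elsewhere. Then $\nu$ is a probability distribution, and

$$\nu\le n/\omega,\qquad E_\nu\psi\le E\psi/\omega\quad\text{for every function }\psi\ge0\text{ of the view}. \tag{1}$$

We first bound the conditional distributions of $\nu$. For each $i$,

$$E_\nu\log\frac{\nu(x_i\mid x_{-i})}{m_i(x_i)}
=E_\nu\log t_i+E_\nu\log\frac{\nu(x_i\mid x_{-i})}{n(x_i\mid x_{-i})}\ \le\ 2\kappa. \tag{2}$$

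The first term is at most $\kappa$ by Jensen's inequality, (1), and $Et_i\le1$. The second is at most $D(\nu\|n)$ by the chain rule, and $D(\nu\|n)\le\kappa$ by (1).

Let $\nu'$ and $m'$ be the marginals on attributes $2,\dots,L$. Expand $D(\nu'\|m')$ by the chain rule. By convexity, each of its $L-1$ terms can only increase when we condition on all the other attributes, as in the proof of Han's inequality [8]. Thus (2) gives

$$D(\nu'\|m')\le2(L-1)\kappa. \tag{3}$$

Next let $\rho(x)=m_1\{v: t_1(v,x_{-1})\ge t_1(x)\}$, which is a function of the view. On each line in direction 1, the points with $\rho\le s$ have $m_1$-measure at most $s$. By (1), $\nu\{\log(1/\rho)\ge z\}\le\min\{1,e^{\kappa-z}\}$. Integrating over $z\ge0$ yields

$$E_\nu\log(1/\rho)\le\kappa+1. \tag{4}$$

If $n(x)>0$, then $t_1$ is proportional to $f$ along the line through $x$ in direction 1. That line therefore contributes at least $m'(x_{-1})\rho(x)\min\{1,f(x)\}$ to $\beta$. Average this bound over each line with the weights $\nu(x_1\mid x_{-1})$, and sum over the lines of positive $\nu$-mass:

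$$\beta\ge E_\nu\Big[\frac{m'(x_{-1})}{\nu'(x_{-1})}\,\rho(x)\min\{1,f(x)\}\Big].$$

By Jensen's inequality, (3), and (4),

$$\log\beta\ge-(2L-1)\kappa-1-E_\nu\big[\mathbf 1_{f<1}\log(1/f)\big]. \tag{5}$$

Let $p=\nu\{f<1\}$. If $p\ge\omega$, then $\beta\ge n\{f<1\}\ge\omega p\ge\omega^2$, which proves the theorem. Otherwise we use $E_\nu(1/f)\le1/\omega$, which follows from $\nu\le n/\omega$. The last expectation in (5) vanishes if $p=0$. For $0<p<\omega$, Jensen's inequality bounds it by

$$p\log\frac1{p\omega}\le2p\log\frac1p\le\frac2e .$$

Since $e^{1+2/e}<6$, the first claim follows. The second holds because $6^{1/3}<2$. □

The factor 2 in (2) reflects two separate losses. The next construction incurs both.

*Theorem 2:* For every $L\ge2$, under the uniform surrogate on sufficiently large domains, there are normal densities with $\beta$ arbitrarily small and

$$\omega\ge\frac{\beta^{1/(2L-1)}}{4L}.$$

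Hence the exponent in Theorem 1 cannot be lowered, even if the constant is allowed to depend on $L$.

*Proof:* Let $a\ge2L$ and $q=a^2$. Let every attribute take values modulo $q$, and put $I=\{0,\dots,a-1\}$. Let $R=\{x:\sum_i x_i\in I\}$, and let $T$ consist of the points of $R$ with at most one nonzero coordinate. Then $|T|\le La$, and all coordinates of points of $T$ lie in $I$. Set

$$n=(1-\delta)U_T+\delta U_R,\qquad\delta=q^{-L}.$$

Then $\beta\le m(T)+\delta\le2La^{1-2L}$.

Every line contains exactly $a$ points of $R$. On the lines through the origin, all of these lie in $T$. If $x\in R$ has no coordinate in $I$, the lines through $x$ avoid $T$. In both cases each line carries $a$ equal positive masses, one of them at the transaction itself. The views are therefore identical.

The origin has normal probability at least $1/(2La)$. Under $U_R$ each coordinate is uniform, so transactions of the second kind have misuse probability at least $(1-L/a)/a\ge1/(2a)$. Thus $\omega\ge1/(2La)$, and

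$$\beta\le(2L)^{2L}\omega^{2L-1}\le(4L\omega)^{2L-1}.$$

As $a$ grows, $\beta$ tends to zero. By Theorem 1 so does $\omega$, which proves the last assertion. □

## IV. Binary Attributes

We now ask how close to guessing the best detector can be. In this section $S=\{0,1\}^L$ and $m$ is uniform. We write $x^B$ for $x$ with the attributes in $B$ flipped, abbreviate $x^{\{i\}}$ to $x^i$, and put $\partial_i g(x)=g(x)-g(x^i)$.

### A. Wider Conclusions and a Family of Tests

We allow a rule's conclusion to involve up to $w$ attributes. Its antecedent still fixes all the others.

*Definition 3:* The *$w$-view* of $x$ lists the ratios

$$n(x^B)\Big/\sum_{B'\subseteq A}n(x^{B'})\qquad(B\subseteq A,\ |A|\le w).$$

Let $\omega_w(n)$ be defined as $\omega(n)$ was, with $w$-views in place of views, so that $\omega_1=\omega$. The *guaranteed advantage* is

$$\alpha_w(L,\varepsilon)=\inf\{1-\omega_w(n):\ \beta(n)\le\varepsilon\}.$$

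We assume throughout that

$$2^{1-L}\le\varepsilon\le e^{-8}, \tag{6}$$

and we write $k=\log(1/\varepsilon)$. The uniform distribution on $\{0^L,1^L\}$ has uniform marginals and $\beta=2^{1-L}$. We use this *two-point density* whenever the trivial bound $\alpha_w\le1$ suffices.

*Lemma 2:* Let $\eta=1-\omega_w(n)$. Suppose that the numbers $a(x,i)$ are determined by the $w$-view of $x$, that $a(x^i,i)=-a(x,i)$, and that $\sum_i|a(x,i)|\le1$. Then

$$E\sum_i a(x,i)\,\partial_if(x)\le4\eta .$$

In particular, $E|\partial_if|\le4\eta$ for each $i$.

*Proof:* Put $\varphi(x)=\sum_i a(x,i)$. Antisymmetry gives $E\varphi=0$ and $E_n\varphi=\frac12E\sum_i a(x,i)\partial_if(x)$. Since $\varphi$ is a function of the $w$-view with values in $[-1,1]$, these expectations differ by at most $2\eta$. For the last claim, take $a(x,i)=\operatorname{sign}\partial_if(x)$ for one attribute and zero for the others. □

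### B. Conclusions with One Attribute

*Theorem 3:* For binary attributes and the uniform surrogate, uniformly over the range (6),

$$\alpha_1(L,\varepsilon)=\Theta\Big(\frac{\log(L/\varepsilon)}{L}\Big).$$

The upper bound is attained by densities with uniform marginals.

The construction places the normal mass on a version of the tribes function of Ben-Or and Linial [2]. Its background is obtained from a Hamming code [7].

For the lower bound we use Talagrand's extension [17, Theorem 1.5] of the Kahn–Kalai–Linial theorem [11]. It states that, for an absolute constant $C_0$ and every real function $g$ on $\{0,1\}^L$,

$$\operatorname{Var}g\le C_0\sum_i\frac{\|\partial_ig\|_2^2}{1+\log(\|\partial_ig\|_2/\|\partial_ig\|_1)}. \tag{7}$$

Terms with $\partial_ig=0$ are omitted.

*Proof:* We begin with the upper bound. Let $W$ be the least even integer with $2^W\ge4L^3/\varepsilon$. We show that $\alpha_1\le3W/L$. If $W>L$, the two-point density suffices.

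Otherwise let $K=2^j-1$ be as large as possible subject to $KW\le L$. Then $1/(K+1)<2W/L$. Form $K$ disjoint groups of $W$ attributes, and label them by the nonzero vectors of $\mathbb F_2^j$. The density will not depend on any attributes left over.

Let $T$ be the set of transactions that are constant on some group, and let $d(x)$ be the Hamming distance from $x$ to $T$. Let $\sigma(x)$ be the sum of the labels of the groups on which $x$ has odd parity. Define

$$R=\{x: d(x)\ge2,\ \sigma(x)\ne0\},\qquad n=(1-\delta)U_T+\delta U_R,\qquad \delta=\frac{\varepsilon}{2L}.$$

A union bound gives

$$m\{d\le2\}\le KW^22^{1-W}\le\delta. \tag{8}$$

Under $m$, the vector $\sigma$ is uniform, so $R$ is nonempty. Also $\beta\le m(T)+\delta\le\varepsilon$. Since $W$ is even, complementing all attributes preserves $n$, and the marginals are uniform.

For a label $\ell$, let $y_\ell$ be the view in which $n(x_i\mid x_{-i})$ equals 1 on group $\ell$ and $1/2$ elsewhere. This view arises in two ways.

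a) Suppose that $x$ is constant on group $\ell$ and on no other group. A flip within that group leads to a point with $d=1$, which has probability zero. Any other flip stays in $T$. So $x$ has view $y_\ell$.

b) Suppose that $d(x)\ge3$ and $\sigma(x)=\ell$. Every flip leaves $d\ge2$, and it makes $\sigma$ vanish exactly when it falls in group $\ell$. So $x$ again has view $y_\ell$.

By conditioning on the first constant group, we see that at most a fraction $K2^{1-W}\le\delta$ of $T$ has a second one. By symmetry among the groups, a) gives $P(y_\ell)\ge(1-2\delta)/K$. From b),

$$Q(y_\ell)\ge\frac1{K+1}-m\{\sigma=\ell,\ d\le2\}.$$

Summing the minima over $\ell$ and using (8), we obtain

$$\omega\ge\frac K{K+1}-3\delta\ge1-\frac{3W}L .$$

We turn to the lower bound. Let $\beta(n)\le\varepsilon$ and $\eta=1-\omega(n)$. Since $8\le k\le L$, Theorem 1 gives $\omega\le e^{-k/(4L)}$, and hence $\eta\ge k/(8L)$.

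It remains to show that $\eta=\Omega(\log L/L)$. Put $I=4\eta$. We may assume that $I\le L^{-1/2}$, since otherwise there is nothing to prove. Let $g=\sqrt{1+f}$. By the Cauchy–Schwarz inequality,

$$E\sqrt f\le\big(E\min\{f,1\}\cdot E\max\{f,1\}\big)^{1/2}\le\sqrt{2\varepsilon}.$$

Therefore $\operatorname{Var}g\ge2-(1+\sqrt{2\varepsilon})^2\ge1/2$.

Both $|\partial_ig|$ and $|\partial_ig|^2$ are at most $|\partial_if|$. By Lemma 2, $\|\partial_ig\|_1\le I$ and $\|\partial_ig\|_2^2\le I$. For each $i$, either $\|\partial_ig\|_2^2\le I^{3/2}$, or the ratio of norms in (7) exceeds $I^{-1/4}$. In both cases the $i$th term of (7) is at most $4I/\log(1/I)\le8I/\log L$. Hence $I\ge\log L/(16C_0L)$. □

*Discussion:* The zeros in the construction are inessential. Give each point with $d=1$ a mass $\gamma$ times that of a point of $T$. Give each point with $d\ge2$ and $\sigma=0$ a mass $\gamma$ times that of a point of $R$, and normalize. The views in a) and b) still agree, with $1/(1+\gamma)$ in place of 1. For small $\gamma$, the bound therefore holds for a positive density, although the full rule base determines that density uniquely [3].

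### C. Conclusions with Two or More Attributes

In the last construction, the background imitates the boundary of $T$ by means of scattered holes. A rule with two attributes in its conclusion can see that a hole is surrounded by other transactions. We show that this defeats every such imitation.

The tool is an isoperimetric inequality in which each edge of the cube need be charged to only one of its ends. Inequalities for the Euclidean length of the discrete gradient are due to Talagrand [16] and Bobkov [4]. Khot, Minzer, and Safra [12] introduced arbitrary charging for Boolean functions. Canonne *et al.* [5] proved a version for real functions that loses a factor $\log L$. We need a version for unbounded densities that avoids this loss and grows as $\beta$ decreases. Its proof follows the semigroup method of [1].

*Lemma 3:* Let $f\ge0$, $Ef=1$, and $E\min\{f,1\}\le e^{-k}$, where $k\ge8$. Let $J(x)$ be sets of attributes such that $i\in J(x)\cup J(x^i)$ for all $x$ and $i$. Put

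$$G(x)=\Big(\sum_{i\in J(x)}(\partial_if(x))^2\Big)^{1/2}.$$

Then $EG\ge c\sqrt k$ for an absolute constant $c>0$.

*Proof:* Fix $K\ge8$, and let $g=\min\{\max\{f,1\},e^K\}$. For $0<\tau<1/2$, let $\mu_\tau$ be the distribution of a random set $B$ that contains each attribute independently with probability $\tau$. Write

$$A_\tau g(x)=\sum_B\mu_\tau(B)g(x^B),\qquad \ell(\tau)=\log\frac{1-\tau}\tau .$$

We claim that, for every $x$,

$$\sum_i\big(\partial_i\log A_\tau g(x)\big)^2\le 9\,\ell(\tau)^2K/\tau. \tag{9}$$

Consider the distribution $\pi(B)=\mu_\tau(B)g(x^B)/A_\tau g(x)$. It satisfies $D(\pi\|\mu_\tau)\le K$. Write $\pi\{i\in B\}=\tau z_i$. Relative entropy from a product measure is at least the sum of the marginal relative entropies. By the Hellinger bound, the $i$th of these is at least $(\sqrt{\tau z_i}-\sqrt\tau)^2$. Thus

$$\sum_i(\sqrt{z_i}-1)^2\le K/\tau .$$

With $\theta=(1-2\tau)/(1-\tau)$, we also have

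$$\frac{A_\tau g(x^i)}{A_\tau g(x)}=\tau z_i\,\frac{1-\tau}\tau+(1-\tau z_i)\frac\tau{1-\tau}=1+\theta(z_i-1).$$

It therefore suffices to show that $|\log(1+\theta(z-1))|\le3\ell(\tau)|\sqrt z-1|$ for $0\le z\le1/\tau$. Note that $\ell(\tau)=-\log(1-\theta)\ge\theta$.

- If $z\le1$, convexity bounds the left side by $(1-z)\ell(\tau)\le2\ell(\tau)(1-\sqrt z)$.
- If $z\ge1$ and $\tau\ge1/4$, then $z\le4$, and the left side is at most $\theta(z-1)\le3\theta(\sqrt z-1)$.
- If $z\ge1$ and $\tau<1/4$, then $\theta>2/3$, and the left side is at most $\log z\le2(\sqrt z-1)\le3\theta(\sqrt z-1)$.

This proves (9).

Let $b_\tau=A_\tau\log A_\tau g$. The operator $A_\tau$ is an average that commutes with each $\partial_i$, so (9) also holds with $b_\tau$ in place of $\log A_\tau g$. The operator is self-adjoint, and $\frac d{d\tau}A_\tau=-(1-2\tau)^{-1}\sum_i\partial_iA_\tau$. Consequently

$$-\frac d{d\tau}E[A_\tau g\log A_\tau g]=\frac1{2(1-2\tau)}\sum_iE[\partial_ib_\tau\,\partial_ig].$$

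The product $\partial_ib_\tau\,\partial_ig$ has the same value at $x$ and at $x^i$, and $|\partial_ig|\le|\partial_if|$. By the hypothesis on $J$ and the Cauchy–Schwarz inequality, the sum on the right is at most

$$2E\sum_{i\in J(x)}|\partial_ib_\tau|\,|\partial_if|\le6\,\ell(\tau)\sqrt{K/\tau}\;EG .$$

Integrating over $\tau$, and writing $\bar g=Eg$, we obtain

$$E[g\log(g/\bar g)]\le C_1\sqrt K\,EG,\qquad C_1=3\int_0^{1/2}\frac{\ell(\tau)\,d\tau}{(1-2\tau)\sqrt\tau}<\infty. \tag{10}$$

The left side of (10) is the expectation of $g\log(g/\bar g)-g+\bar g$, which is nonnegative everywhere. Since $\bar g\le2$ and $K\ge8$, this integrand is at least $Kf/4$ wherever $e^{K/2}<f\le e^K$. Hence

$$E\big[f\,\mathbf 1\{e^{K/2}<f\le e^K\}\big]\le4C_1\,EG/\sqrt K .$$

Summing over $K=k,2k,4k,\dots$ gives $E[f\mathbf 1\{f>e^{k/2}\}]\le14C_1EG/\sqrt k$. On the other hand,

$$E[f\mathbf 1\{f\le e^{k/2}\}]\le e^{k/2}E\min\{f,1\}\le1/2 .$$

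Since $Ef=1$, it follows that $EG\ge\sqrt k/(28C_1)$. □

*Theorem 4:* There are absolute constants $c,C>0$ such that, for binary attributes, the uniform surrogate, $2\le w\le L$, and $\varepsilon$ in the range (6),

$$c\sqrt{\frac{\log(1/\varepsilon)}L}\ \le\ \alpha_w(L,\varepsilon)\ \le\ Cw\sqrt{\frac{\log(1/\varepsilon)}L}.$$

The upper bound is attained by densities with uniform marginals.

*Proof:* For the lower bound, let $\beta(n)\le\varepsilon$ and $\eta=1-\omega_w(n)$. Put $s(x)=\sum_i|\partial_if(x)|$. We use the Metropolis-type weights

$$a(x,i)=\frac{\partial_if(x)}{\max\{s(x),s(x^i)\}},$$

with $a(x,i)=0$ when $\partial_if(x)=0$. They are antisymmetric, and $\sum_i|a(x,i)|\le1$.

They are also determined by the 2-view. The view shows whether $\partial_if(x)=0$. If it is nonzero, then $f(x)+f(x^i)>0$. The ratios for $A=\{i,j\}$ then give $f(x)$, $f(x^i)$, $f(x^j)$, and $f(x^{\{i,j\}})$ as multiples of this sum. As $j$ varies, these numbers determine $a(x,i)$.

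Let $J(x)=\{i: s(x^i)\le s(x)\}$, and define $G$ as in Lemma 3. Lemma 2 gives both $E[G^2/s]\le4\eta$ and $Es\le4\eta L$. By the Cauchy–Schwarz inequality, $EG\le4\eta\sqrt L$. Lemma 3 now gives $\eta=\Omega(\sqrt{k/L})$.

For the upper bound, the two-point density suffices if $k>L/400$. Otherwise let $b=\lfloor L/2-\sqrt{kL}\rfloor$, let $|x|$ denote Hamming weight, and put

$$T=\{x:|x|\le b\ \text{ or }\ |x|\ge L-b\},\qquad n=(1-\varepsilon/2)U_T+(\varepsilon/2)\,m .$$

The marginals are uniform. Hoeffding's inequality gives $m(T)\le2e^{-2k}\le\varepsilon/2$, so $\beta\le\varepsilon$.

Unless $|x|$ is one of at most $4w$ weights near $b$ or $L-b$, the density $n$ is constant within distance $w$ of $x$. All such $x$ have the same $w$-view. It therefore suffices to show that each weight has probability $O(\sqrt{k/L})$ under both $m$ and $U_T$.

Under $m$, each weight has probability at most $L^{-1/2}$. For $U_T$, let $j_0=\lceil\sqrt{L/k}\rceil$. For $b-j_0<j\le b$,

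$$\binom L{j-1}\Big/\binom Lj=\frac j{L-j+1}\ge1-10\sqrt{k/L}\ge\frac12 .$$

These $j_0$ layers of $T$ thus have sizes within a constant factor of its largest layer. Each weight has $U_T$-probability $O(1/j_0)$, as required. □

## V. Conclusion

Maximal specificity does not bring a detector close to the Bayes bound when its rules are scored by their ratios alone. The error can be of the order of the $(2L-1)$th root of the optimal error. For binary attributes under the uniform surrogate, the advantage over guessing can tend to zero even when the Bayes error is as small as $2^{-o(L)}$. Widening the conclusions to any fixed number of attributes does not prevent this.

The missing information is available from two sources that ratio detectors lack. One is the match count of a rule. The other is nesting. The ratios $n(x_i\mid x_1,\dots,x_{i-1})$ of a chain of $L$ nested rules multiply to $n(x)$, and so give the optimal ranking under the uniform surrogate. This is compatible with [9, Theorem 4], which follows the influence of one rule in isolation. A designer who keeps only maximally specific rules should therefore treat match counts as evidence about the transaction, and not only as a measure of confidence in a ratio.

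We have not determined $\alpha_w$ when $w$ grows with $L$. There the bounds of Theorem 4 differ by a factor of order $w$.
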